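# Escaping Obstacle Corners and Saddles by Warm Starts: A Gradient Penalty Method for Generic Programs with Set Exclusion Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quadratic penalty method for set exclusion constraints is known to have strongly stationary limit points under an assumption that forbids the limit to be a corner of an obstacle. At corners only Clarke stationarity is known. This paper shows that, for generic problems, the warm start removes this assumption when the subproblems are solved by short projected gradient steps. We consider $C^2$ data, a semialgebraic convex implicit constraint, and bounded runs whose limit points satisfy a Mangasarian–Fromovitz condition. The growth factors of the penalty parameter $\mu$ must have a limit point in a problem-dependent interval $(1,\omega_0)$, which one fixed schedule always ensures. For almost every linear perturbation of the cost and shift of the obstacle boundaries, every such run converges to a strongly stationary point, whatever its starting point. If the cost is also perturbed by a generic quadratic and the tolerances are $o(1/\mu)$, the limit is a strict local minimizer or touches no obstacle. The method uses no Hessians, branching or randomization.

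*Key words:* Obstacle avoidance, Penalty methods, Warm starts, Saddle points, Strong stationarity, Genericity

## 1 Introduction

A set exclusion constraint requires the decision variable to stay outside an open set, called an obstacle. When the obstacle is described by several inequalities, the feasible set fails to be Clarke regular where their boundaries meet. First-order methods can stall at such corners even though the cost decreases along each adjacent face.

Hermans, Pipeleers and Patrinos [8] apply a quadratic penalty to the product formulation of [17] and prove two convergence results. Their Theorem 13 gives feasibility and strong stationarity of a limit point, under a constraint qualification that cannot hold at a corner. Their Theorem 14 admits corners, but assumes feasibility and gives only Clarke stationarity. They observe that corners form a null subset of the boundary. This alone does not keep the iterates away: Example 16 below has exact stationary points of the subproblems converging to a non-optimal corner, for an open set of data.

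The same gap is familiar for complementarity constraints and or-constraints [9,15,18,21]. Stronger conclusions have required more from the algorithm. Mordukhovich stationarity follows from second-order conditions in the subproblems [1,19], or from keeping the nonconvex set in the subproblems [10]. Bouligand stationarity is obtained by examining different branches of the feasible set. Lu, Sun and Zhou [14] do this for difference-of-convex constraints, and Birgin and Martínez [3] for complementarity and cardinality constraints. Even Bouligand stationarity does not exclude a saddle on a smooth face of an obstacle.

For smooth functions, gradient methods avoid strict saddles from almost every starting point [12,16]. Randomly perturbed subgradient methods find local minimizers of generic Clarke regular problems [5], but this can fail without regularity [13]. Deterministic escape has been studied by modifying the gradient step [11]. The mechanism considered here is already part of the penalty method. Raising the penalty parameter moves each saddle of the subproblem, and the old saddle generically lies off the stable manifold of the new one.

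### 1.1 Contributions

The main result, Theorem 13, concerns the method of [8] with projected gradient steps of step size $O(1/\mu)$. It assumes $C^2$ data, a semialgebraic convex set $X$, a bounded run, and a Mangasarian–Fromovitz condition at the limit points. This condition is weaker than both qualifications in [8]. The growth factors must have a limit point in an interval $(1,\omega_0)$. For generic data and **every** starting point, the following hold.

1. For arbitrary vanishing tolerances, the whole sequence converges, its limit is not a corner, and the limit is strongly stationary. The hypothesis of [8, Theorem 13] thus becomes a conclusion.
2. For tolerances $o(1/\mu)$, the limit is a strict local minimizer or touches no obstacle.

Theorems 11 and 12 give explicit conditions under which an individual corner or saddle is avoided. Corollary 15 removes all assumptions on the limit points for a convex cost and a class of separated convex obstacles.

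We know of no earlier guarantee of local minimality from every starting point for a deterministic first-order penalty method. The price is genericity and a specified inner solver, so the results do not replace [3,8,14] on degenerate problems.

Section 2 describes the problem and the method, and establishes the generic properties. Section 3 proves the convergence results. Section 4 treats convex obstacles, and Section 5 concludes.

### 1.2 Notation

We write $[t]_+=\max(t,0)$, $N_X$ for the normal cone of a closed convex set $X$, and $\Pi_X$ for the projection onto it. For a vector function $y$, the columns of $\nabla y$ are the gradients of its components. Outer iterates are denoted by $x^\nu$ and inner iterates by $x_k$. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 Methodology

This section states the problem and the algorithm. It then describes the subproblems near a nondegenerate stationary point, and shows that the conditions used in Section 3 are generic.

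### 2.1 Optimization problem

Consider

$$
\underset{x\in X}{\text{minimize}}\ \ \ell(x)\quad\text{subject to}\quad x\notin O_i,\quad i=1,\dots,N, \tag{1}
$$

where $O_i=\{x: h_{ij}(x)>0,\ j=1,\dots,m_i\}$. The set $X\subseteq\mathbb R^n$ is nonempty, closed and convex, and $\ell$ and $h_{ij}$ are $C^2$. Following [8,17], let

$$
\psi_i=\prod_{j=1}^{m_i}[h_{ij}]_+,\qquad P=\tfrac12\sum_{i=1}^N\psi_i^2,\qquad \mathcal L_\mu=\ell+\mu P .
$$

The gradient of $P$ is locally Lipschitz.

Obstacle $i$ is *active* at $x$ if $\min_j h_{ij}(x)=0$. The set $I_a(x)$ of *active boundaries* consists of the pairs $(i,j)$ with $i$ active and $h_{ij}(x)=0$. A feasible point is a *corner* if some obstacle has at least two active boundaries there.

Genericity refers to Lebesgue measure on the parameters of the family

$$
\ell(x)=\ell^0(x)+\tfrac12x^\top Bx+p^\top x,\qquad h_{ij}=h^0_{ij}+b_{ij}, \tag{2}
$$

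where $\ell^0$ and $h^0_{ij}$ are arbitrary $C^2$ functions and $B$ is symmetric.

### 2.2 Penalty method

**Algorithm 1** (penalty method with projected gradient steps)

*Input:* $x^0\in X$, $\bar\alpha>0$, $\gamma\in(0,1)$, positive tolerances $\varepsilon_\nu\to0$, and positive parameters $\mu_\nu\to\infty$ whose growth factors $\omega_\nu=\mu_\nu/\mu_{\nu-1}>1$ are bounded.

*Stage* $\nu=1,2,\dots$: put $\mu=\mu_\nu$ and $x_0=x^{\nu-1}$. Take steps $x_{k+1}=\Pi_X(x_k-\alpha_k\nabla\mathcal L_\mu(x_k))$ satisfying

$$
0<\alpha_k\le\frac{\bar\alpha}{\mu},\qquad \mathcal L_\mu(x_{k+1})\le\mathcal L_\mu(x_k)-\frac{\gamma}{\alpha_k}\|x_{k+1}-x_k\|^2. \tag{3}
$$

Stop at any $x_K$ with $\operatorname{dist}(0,\nabla\mathcal L_\mu(x_K)+N_X(x_K))\le\varepsilon_\nu$, and set $x^\nu=x_K$.

**Remark 1.** For constant $\omega_\nu$ this is Algorithm 1 of [8] with a particular inner solver. The warm start and the stopping test are unchanged. If $X$ is compact, backtracking from $\bar\alpha/\mu$ satisfies (3) and ends each stage in finitely many steps.

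A *run* consists of the iterates of infinitely many completed stages. We say that it converges if $\{x^\nu\}$ does, and its limit points are those of $\{x^\nu\}$. Within a stage, put

$$
v_k=\frac{x_{k+1}-x_k}{\alpha_k},\qquad \zeta_{k+1}=-v_k-\nabla\mathcal L_\mu(x_k),\qquad e_{k+1}=\nabla\mathcal L_\mu(x_{k+1})+\zeta_{k+1}.
$$

Then $\zeta_{k+1}\in N_X(x_{k+1})$. On a bounded set $\nabla\mathcal L_\mu$ is $C\mu$-Lipschitz, so (3) gives

$$
\|e_{k+1}\|\le C\|v_k\|. \tag{4}
$$

The decrease in stage $\nu$ is $D_\nu=\mathcal L_{\mu_\nu}(x^{\nu-1})-\mathcal L_{\mu_\nu}(x^\nu)\ge0$.

### 2.3 Optimality conditions

Fix $x^*\in X$. For an active obstacle $i$, let $J_i$ index its active boundaries and let $q_i=|J_i|$. Near $x^*$ define the $C^2$ functions

$$
y_{ij}=h_{ij}\Big(\prod_{l\notin J_i}h_{il}\Big)^{1/q_i},\qquad j\in J_i.
$$

Then $\psi_i=\prod_{j\in J_i}[y_{ij}]_+$, and $a_{ij}:=\nabla y_{ij}(x^*)$ is a positive multiple of $\nabla h_{ij}(x^*)$. Near $x^*$,

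$$
\nabla\mathcal L_\mu=\nabla\ell+\nabla y\,\lambda+\sum_{i:\,x^*\in O_i}\mu\psi_i\nabla\psi_i,\qquad \lambda_{ij}(x):=\mu\psi_i(x)\prod_{l\in J_i\setminus\{j\}}[y_{il}(x)]_+ . \tag{5}
$$

A feasible $x^*$ is *Clarke stationary* if

$$
\nabla\ell(x^*)+\nabla y(x^*)\lambda^*+\zeta^*=0\quad\text{for some }\lambda^*\ge0,\ \zeta^*\in N_X(x^*). \tag{6}
$$

It is *strongly stationary* if, in addition, $\lambda^*_{ij}=0$ whenever $q_i\ge2$. These are conditions (20) of [8] with the slack variables eliminated.

We say that *MFCQ* holds at $x\in X$ if the only nonnegative solution $\eta$ of

$$
-\sum_{i:\,x\in O_i}\eta_i\nabla\psi_i(x)-\sum_{(i,j)\in I_a(x)}\eta_{ij}\nabla h_{ij}(x)\in N_X(x)
$$

is zero. This follows from condition (16) of [8] and, at feasible points, from its condition (18).

**Lemma 2.** *A limit point of a run at which MFCQ holds is feasible and Clarke stationary.*

PROOF. Insert (5) in the stopping test along a convergent subsequence. If the coefficients $\lambda_{ij}$ and $\mu\psi_i$ in (5) were unbounded, dividing by their norm and taking a limit would contradict MFCQ. Hence they are bounded. Since $\mu\to\infty$, the last sum in (5) is empty, and a further limit gives (6). ∎

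**Definition 3.** A Clarke stationary point $x^*$ is *nondegenerate* if the following hold.

- (N1) There is a $C^2$ manifold $\mathcal M\subseteq X$ through $x^*$ such that $\Pi_X(z)\in\mathcal M$ for all $z$ near $x^*+\zeta^*$. Locally $\mathcal M=\{g=0\}$, where $g$ is $C^2$ and $\nabla g$ has independent columns.
- (N2) The columns of $\nabla y(x^*)$ and $\nabla g(x^*)$ are jointly independent.
- (N3) All components of $\lambda^*$ are positive.
- (N4) Write $\zeta^*=\nabla g(x^*)\beta^*$, $\Lambda=\ell+\lambda^{*\top}y+\beta^{*\top}g$ and $W=\nabla^2\Lambda(x^*)$. The operator $A=\Pi_SW\Pi_S$ is nonsingular on $S=\ker\nabla y(x^*)^\top\cap\ker\nabla g(x^*)^\top$.

Condition (N1) is identifiability in the sense of Wright [22]. It holds with $g$ absent if $x^*\in\operatorname{int}X$. Since $\mathcal M\subseteq X$, we have $N_X(x)\subseteq\operatorname{range}\nabla g(x)$ on $\mathcal M$. Hence $\beta^*$ exists, and (N2) makes the multipliers unique. By (N2) and (N4), the map

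$$
F(x,\lambda,\beta)=\big(\nabla\ell(x)+\nabla y(x)\lambda+\nabla g(x)\beta,\ y(x),\ g(x)\big)
$$

has an invertible derivative at its zero $(x^*,\lambda^*,\beta^*)$.

Let $V=\ker\nabla g(x^*)^\top$ and $M=\max_iq_i$, with $M=1$ if no obstacle is active. Define

$$
T=\mu^{-1/(2M-1)},\qquad Y_{ij}(\lambda)=\frac1{\lambda_{ij}}\Big(\prod_{l\in J_i}\lambda_{il}^2\Big)^{1/(2q_i-1)}.
$$

**Lemma 4.** *Let $x^*$ be nondegenerate. There are $\delta,\delta_0,C>0$ such that the following hold whenever $\mu\ge1$, $x\in X$, $\|x-x^*\|\le\delta$, $\zeta\in N_X(x)$ and $e=\nabla\mathcal L_\mu(x)+\zeta$.*

*(a) $\|\lambda(x)-\lambda^*\|+\|\zeta-\zeta^*\|\le C(\|e\|+\|x-x^*\|)$.*

*(b) If $\|e\|\le\delta_0$, then $x\in\mathcal M$, $\lambda(x)\ge\lambda^*/2$, and $\zeta=\nabla g(x)\beta$ with $\|\beta-\beta^*\|$ bounded as in (a). Moreover,*

$$
y_{ij}(x)=\mu^{-1/(2q_i-1)}Y_{ij}(\lambda(x)),\qquad \mu\psi_i^2(x)=\lambda_{ij}(x)y_{ij}(x),\qquad \|x-x^*\|\le C(\|e\|+T).
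$$

PROOF. The graph of $N_X$ is closed and $N_X(x^*)\perp V$. Therefore

$$
\|\Pi_V\zeta\|\le\theta(\delta)\|\zeta\|,\qquad\text{where }\theta(\delta)\to0\text{ as }\delta\to0. \tag{7}
$$

By (5) and (6),

$$
e=\nabla y(x^*)(\lambda-\lambda^*)+(\zeta-\zeta^*)+O(\delta(1+\|\lambda\|)).
$$

The vectors $\Pi_Va_{ij}$ are independent. Projecting onto $V$ thus bounds $\lambda-\lambda^*$, and the equation then bounds $\zeta-\zeta^*$. After absorbing the small terms,

$$
\|\lambda-\lambda^*\|+\|\zeta-\zeta^*\|\le C(\|e\|+\delta+\theta(\delta)).
$$

Choose $\delta_0$ small, and then $\delta$ with $\delta+\theta(\delta)\le\delta_0$. This proves (a) when $\|e\|>\delta_0$.

If $\|e\|\le\delta_0$, then $\lambda\ge\lambda^*/2$, and $x=\Pi_X(x+\zeta)\in\mathcal M$ by (N1). Now

$$
e=\nabla\Lambda(x)+\nabla y(x)(\lambda-\lambda^*)+\nabla g(x)(\beta-\beta^*),
$$

so (N2) gives the multiplier bounds. Since $\lambda>0$, all $y_{ij}$ are positive and $\lambda_{ij}y_{ij}=\mu\psi_i^2$. Multiplying these identities over $j$ and squaring gives $(\mu\psi_i^2)^{2q_i-1}=\mu^{-1}\prod_j\lambda_{ij}^2$, and hence the formula for $y_{ij}$. Finally, $\|F(x,\lambda,\beta)\|\le C(\|e\|+T)$, and the inverse function theorem bounds $\|x-x^*\|$. ∎

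The next lemma is the usual second-order sufficient condition in the present setting.

**Lemma 5.** *If $x^*$ is nondegenerate, $M=1$, and $A$ is positive definite on $S$, then $x^*$ is a strict local minimizer of (1).*

PROOF. Let $\Phi=\ell+\lambda^{*\top}y+\frac\rho2\|y\|^2$. On $\mathcal M$ it equals $\Lambda+\frac\rho2(\|y\|^2+\|g\|^2)$. For large $\rho$, the latter has zero gradient and positive definite Hessian at $x^*$.

Fix a small $t>0$ and put $x^+=\Pi_X(x-t\nabla\Phi(x))$. As $x\to x^*$ in $X$, we have $x^+\to x^*$, and the normal vector $(x-x^+)/t-\nabla\Phi(x)$ at $x^+$ tends to $\zeta^*$. So $x^+\in\mathcal M$ by (N1). Since $\Phi(x)\ge\Phi(x^+)+c\|x-x^+\|^2$, the point $x^*$ is a strict local minimizer of $\Phi$ on $X$. Nearby feasible points have $y\le0$ with $y$ small, and hence $\ell\ge\Phi$. ∎

### 2.4 Unbalanced stationary points

Two kinds of nondegenerate points have to be excluded.

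The first is a corner, so that $M\ge2$. Call an active obstacle *leading* if $q_i=M$. Let $\bar y$ and $\bar\lambda$ collect the components of $y$ and $\lambda^*$ that belong to leading obstacles, and let

$$
S_c=\{d\in V: a_{ij}^\top d=0\text{ for all nonleading }i\text{ and }j\in J_i\}.
$$

Let $J$ be the matrix with rows $(\Pi_{S_c}a_{ij})^\top$ for leading $i$. It has full row rank by (N2). Put

$$
Q(Y)=\tfrac12\sum_{i\text{ leading}}\prod_{j\in J_i}[Y_{ij}]_+^2,\qquad\bar Y=Y(\bar\lambda),\qquad H=\nabla^2Q(\bar Y).
$$

The map $\nabla Q$ is a diffeomorphism of the positive orthant with inverse $Y(\cdot)$. Thus $\nabla Q(\bar Y)=\bar\lambda$, and homogeneity gives $H\bar Y=(2M-1)\bar\lambda$. Each diagonal block of $H$ is congruent to $2\,\mathbf 1\mathbf 1^\top-I$, so it has one positive and $M-1$ negative eigenvalues.

The second kind is a *face saddle*: $M=1$, some obstacle is active, and $A$ has a negative eigenvalue. In this case let $\bar d\ne0$ be the solution in $S^\perp$ of

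$$
\nabla y(x^*)^\top d=\lambda^*,\qquad\nabla g(x^*)^\top d=0.
$$

**Definition 6.** A nondegenerate corner is *unbalanced* if $J^\top HJ$ has an eigenvector $w$ with negative eigenvalue and $w^\top\nabla\ell(x^*)\ne0$. A face saddle is *unbalanced* if $A$ has an eigenvector $w$ with negative eigenvalue and $w^\top W\bar d\ne0$. Otherwise the point is *balanced*.

**Remark 7.** Suppose there is one leading obstacle. Since $\Pi_{S_c}\nabla\ell(x^*)=-J^\top\bar\lambda$, the corner is balanced exactly when $J^\top\bar\lambda$ is an eigenvector for the single positive eigenvalue. As $H\bar Y=(2M-1)\bar\lambda$, this means

$$
JJ^\top\bar\lambda\ \text{ is parallel to }\ \bar Y. \tag{8}
$$

If $x^*\in\operatorname{int}X$ and only two boundaries are active, (8) reads $\|\lambda_1^*a_1\|=\|\lambda_2^*a_2\|$. Such a corner is balanced exactly when $-\nabla\ell(x^*)$ bisects the angle between the two normals.

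The use of Sard's theorem for generic nondegeneracy goes back to [20]; see [6] for the semialgebraic setting. The new part of the next lemma concerns Definition 6.

**Lemma 8.** *Let $X$ be semialgebraic. For $B=0$ and almost every $(p,b)$, all Clarke stationary points are nondegenerate, and those that are corners are unbalanced. For almost every $(B,p,b)$ the same holds, and all face saddles are unbalanced as well.*

PROOF. *Nondegeneracy.* A semialgebraic set is a finite disjoint union of semialgebraic $C^2$ manifolds, and its topological boundary is null [4]. Partition $X$ into such manifolds $\mathcal M_l$. The sets $\Pi_X^{-1}(\mathcal M_l)$ are semialgebraic, so the union $Z$ of their boundaries is null. Condition (N1) holds whenever $x^*+\zeta^*\notin Z$.

Fix one of the finitely many possible sets $I$ of active boundaries. Let $\vartheta$ collect the $b_{ij}$ with $(i,j)\notin I$, together with $B$ if it is varied. For $z\in\mathbb R^n$, put $x=\Pi_X(z)$ and $\zeta=z-x$. Define $\Psi(z,\hat\lambda,\vartheta)=(p,b_I,\vartheta)$ by

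$$
p=-\nabla\ell^0(x)-Bx-\nabla h_I^0(x)\hat\lambda-\zeta,\qquad b_I=-h_I^0(x). \tag{9}
$$

Each Clarke stationary point with active set $I$ gives a preimage of its parameters under $\Psi$. This map is locally Lipschitz between spaces of equal dimension, so it sends null sets to null sets. Removing the images of $\{z\in Z\}$ and of the hyperplanes $\{\hat\lambda_{ij}=0\}$ secures (N1) and (N3).

Next regard (9) as a $C^1$ map, with $(x,\zeta)$ ranging over the normal bundle of $\mathcal M_l$. The dimensions again agree, so its critical values are null by Sard's theorem. At a regular point, the system

$$
\hat Wd+\nabla h_I\,d_\lambda+\nabla g\,d_\beta=0,\qquad\nabla h_I^\top d=0,\qquad d\in V
$$

has only the zero solution. Here $\hat W$ is the Hessian of the Lagrangian written with $h_I$ in place of $y$, and it agrees with $W$ on $S\times S$. Taking $d=0$ gives (N2). Taking $d\in S$ with $Ad=0$ gives (N4).

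*Corners.* Fixing $(z,\vartheta)$ fixes $J$, and $\lambda^*$ is then a fixed diagonal rescaling of $\hat\lambda$. The corner is balanced when $\bar Y$ is a zero of

$$
G(Y)=\Pi_-(Y)\,J^\top\nabla Q(Y),
$$

where $\Pi_-(Y)$ projects onto the negative eigenspace of $J^\top\nabla^2Q(Y)J$. This matrix has constant inertia on the positive orthant, so $G$ is real analytic there.

Suppose $G\equiv0$. Fix the block $Y_1$ of one leading obstacle, with corresponding rows $J_{(1)}$ of $J$, and let all other blocks tend to zero. The matrix and the vector converge to those formed from this obstacle alone. Spectral projections onto eigenvalues bounded away from zero also converge. Hence the limiting vector is orthogonal to the limiting negative eigenspace.

By Remark 7, $J_{(1)}J_{(1)}^\top(1/Y_{1j})_j$ is then parallel to $Y_1$ for every positive $Y_1$. Let $Y_{11}\to0$ with the other entries fixed. The first component of this vector, multiplied by $Y_{12}$, tends to infinity. The second component, multiplied by $Y_{11}$, stays bounded. This contradicts parallelism.

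So the zeros of $G$ form a null set. By Fubini's theorem, the Borel set of $(z,\hat\lambda,\vartheta)$ that give a balanced corner is null, and so is its image under $\Psi$.

*Face saddles.* Fix all arguments of $\Psi$ except $B$. This fixes $S$, $\bar d$ and $W-B$. Since $0\ne\bar d\perp S$, the affine map $B\mapsto(A,\Pi_SW\bar d)$ is onto the pairs consisting of a symmetric operator on $S$ and a vector in $S$. For each $A$ with a negative eigenvalue, balance confines the vector to a proper subspace. Fubini's theorem and the null set property of $\Psi$ finish the proof. ∎

## 3 Convergence results

This section shows that a late stage cannot both start and end near an unbalanced point. The warm start has a nonzero component along an unstable direction, and this component grows exponentially in time. The available decrease of $\mathcal L_\mu$, however, permits only growth like the square root of time. Two lemmas prepare the argument.

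**Lemma 9.** *Let $x^*$ be nondegenerate. Suppose that $x^{\nu-1}\to x^*$ and $D_\nu\to0$ along a subsequence of the stages of a bounded run. Then $\max_k\|x_k-x^*\|\to0$ along these stages.*

PROOF. Fix $\rho\in(0,\delta/3)$. By Lemma 4(b), for large $\mu$ all residuals $e$ on the annulus $\rho\le\|x-x^*\|\le3\rho$ have norm at least some $c_\rho>0$. By (3), every step has length at most $(\bar\alpha D_\nu/(\gamma\mu))^{1/2}\to0$.

A late stage that reaches distance $2\rho$ therefore contains steps of total length at least $\rho$ that end in the annulus. By (3) and (4), these steps decrease $\mathcal L_\mu$ by at least $c\,c_\rho\rho$. This contradicts $D_\nu\to0$. ∎

For time steps $h_0,\dots,h_{K-1}>0$, write $t_k=\sum_{l<k}h_l$. Given $\tau>0$, let $K'$ be the first index with $t_k>\tau$, or $K$ if there is none. We call the indices $k\le K'$ the *window*.

**Lemma 10.** *For $\sigma,a,R>0$ there is $\tau>0$ with the following property. Suppose $h_k\le\min(1,1/\sigma)$, and real numbers $\varphi_k$ satisfy*

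$$
|\varphi_0|\ge a,\qquad|\varphi_k|\le R(1+\sqrt{t_k})\ \ (k\le K'),\qquad\sum_{k<K'}|\varphi_{k+1}-(1+\sigma h_k)\varphi_k|\le\frac a2 .
$$

*Then $K'=K$ and $|\varphi_K|\ge a/2$.*

PROOF. Dividing $\varphi_k$ by $\prod_{l<k}(1+\sigma h_l)\ge1$ and telescoping shows that, on the window,

$$
|\varphi_k|\ge\frac a2\prod_{l<k}(1+\sigma h_l)\ge\frac a2\,2^{\sigma t_k}.
$$

Choose $\tau$ with $\frac a22^{\sigma\tau}>R(1+\sqrt{\tau+1})$. Since $t_{K'}\le\tau+1$, this excludes $t_{K'}>\tau$. ∎

The next two proofs share a setting. Suppose that a bounded run converges to a nondegenerate point $x^*$, and consider only stages along which $\omega_\nu\to\omega>1$. Lemma 4(b) gives $\mu_\nu P(x^\nu)\to0$. Since the factors $\omega_\nu$ are bounded, $D_\nu\to0$, and Lemma 9 applies. Constants can therefore be taken from a fixed neighbourhood of $x^*$. The symbol $o(1)$ refers to $\nu\to\infty$, uniformly in the indices $k$ under consideration.

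Call $k$ *regular* if $k=0$ or $\|e_k\|\le\delta_0$. Lemma 4(b) applies at regular indices, with the previous penalty parameter when $k=0$. If $k+1$ is irregular, then $\|v_k\|\ge c$ by (4).

Since $\lambda(\cdot)$ is $C\mu$-Lipschitz, Lemma 4(a), (3) and (4) give

$$
\|\lambda(x_k)-\lambda^*\|+\|\lambda(x_{k+1})-\lambda^*\|+\|\zeta_{k+1}-\zeta^*\|\le C(\|v_k\|+\|x_{k+1}-x^*\|). \tag{10}
$$

Combining this with (5)–(7), we obtain for each fixed $w\in V$

$$
w^\top v_k=-w^\top\nabla y(x^*)(\lambda(x_k)-\lambda^*)+o(1)(1+\|v_k\|). \tag{11}
$$

**Theorem 11.** *Let $x^*$ be a nondegenerate, unbalanced corner. There is $\omega_0>1$, depending only on the problem, $x^*$, $\bar\alpha$ and $\gamma$, such that no bounded run whose factors $\omega_\nu$ have a limit point in $(1,\omega_0)$ converges to $x^*$. If $x^*\in\operatorname{int}X$ and only two boundaries are active, one can take $\omega_0=\infty$.*

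PROOF. Assume the setting above. Put $1+\eta=\omega^{1/(2M-1)}$ and $h_k=\alpha_k/T$. Since $M\ge2$, we have $h_k=o(1)$.

*Step 1: the available decrease.* Complete $(y,g)$ to local coordinates $(y,g,z)$. Let $f(x)$ be the value of $\ell$ at the point with coordinates $(0,0,z(x))$. By (6), $\nabla f(x^*)=0$, and

$$
\ell(x)-f(x)=-\lambda^{*\top}y(x)+o(\|y(x)\|)\qquad\text{as }x\to x^*\text{ in }\mathcal M.
$$

Define

$$
E_k=\frac{\mathcal L_\mu(x_k)-f(x_k)}T,\qquad E(Y)=Q(Y)-\bar\lambda^\top Y.
$$

By Lemma 4(b), nonleading obstacles contribute $o(1)$ to $E_k$ at regular indices. The same lemma gives $E_0=E((1+\eta)\bar Y)+o(1)$. It also gives $E_k=E(\bar Y)+o(1)$ whenever $x_k$ has a residual $o(1)$, in particular for $k=K$.

On a ball containing the stage, $f$ has a Lipschitz constant $s=o(1)$. Thus (3) yields

$$
E_k-E_{k+1}\ge h_k\|v_k\|(\gamma\|v_k\|-s). \tag{12}
$$

If $E_{l+1}>E_l$, then $\|v_l\|<s/\gamma$. By (4) and (12), both $E_{l+1}$ and $E_l$ then equal $E(\bar Y)+o(1)$. From any index, the sequence is nonincreasing until the next such $l$ or until $K$. Therefore

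$$
E_k\ge E(\bar Y)-o(1)\qquad\text{for all }k\le K. \tag{13}
$$

The right side of (12) is at least $h_k(\gamma\|v_k\|^2/2-s^2/(2\gamma))$. Hence, for each fixed $\tau$,

$$
\sum_{k<K'}h_k\|v_k\|^2\le\frac2\gamma\big(E((1+\eta)\bar Y)-E(\bar Y)\big)+o(1). \tag{14}
$$

*Step 2: the displacement.* Suppose $\eta\le1$. Since $\nabla E(\bar Y)=0$, the right side of (14) is at most $C\eta^2$ in late stages, with $C$ independent of $\eta$ and $\tau$. Let $\xi_k=(x_k-x_0)/T$. The Cauchy–Schwarz inequality gives

$$
\|\xi_k\|\le C\eta\sqrt{t_k}\qquad\text{on the window.} \tag{15}
$$

At a regular index, $g(x_k)=0$ and the nonleading $y_{ij}(x_k)$ are $o(T)$. So $\operatorname{dist}(\xi_k,S_c)=o(1)$ at regular indices in the window. Steps ending at irregular indices have $\|v_k\|\ge c$, so by (14) their total length in the variable $\xi$ is at most $C\eta^2$. Thus $\operatorname{dist}(\xi_k,S_c)\le C\eta^2+o(1)$ on the whole window, and

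$$
u_k:=\bar y(x_k)/T-\bar Y=\eta\bar Y+J\xi_k+O(\eta^2)+o(1). \tag{16}
$$

*Step 3: the unstable component.* Let $w$ be a unit eigenvector as in Definition 6, with eigenvalue $-\sigma$. Write $w=J^\top\kappa\in S_c$. Then $HJw=-\sigma\kappa$, and

$$
\kappa^\top\bar Y=-\frac{2M-1}\sigma\,\bar\lambda^\top Jw=\frac{2M-1}\sigma\,w^\top\nabla\ell(x^*)\ne0.
$$

Put $a=|\kappa^\top\bar Y|$ and $\varphi_k=\kappa^\top\bar Y+w^\top\xi_k/\eta$. By (15), $|\varphi_k|\le R(1+\sqrt{t_k})$ with $R$ independent of $\eta$ and $\tau$. Fix the corresponding $\tau$ from Lemma 10. From now on, constants may depend on $\tau$ but not on $\eta$.

By (15) and (16),

$$
u_k=O(\eta),\qquad\kappa^\top u_k=\eta\varphi_k+O(\eta^2)+o(1).
$$

Since $\mu T^{2M-1}=1$, the leading components of $\lambda(x_k)$ equal $\nabla Q(\bar Y+u_k)=\bar\lambda+Hu_k+O(\eta^2)$. Equation (11) becomes

$$
w^\top v_k=\sigma\eta\varphi_k+O(\eta^2)+o(1)(1+\|v_k\|).
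$$

Multiplying by $h_k/\eta$ and summing with the help of (14),

$$
\sum_{k<K'}|\varphi_{k+1}-(1+\sigma h_k)\varphi_k|\le C\eta+o(1).
$$

For small $\eta$, Lemma 10 gives $K'=K$ and $|\varphi_K|\ge a/2$ in late stages. But the stopping test gives $u_K=o(1)$, so $|\varphi_K|\le C\eta+o(1)$. This is a contradiction for all $\eta$ below a positive threshold, which defines $\omega_0$.

*Step 4: two active boundaries in the interior of $X$.* Now let $\eta>0$ be arbitrary, and drop the obstacle index. Put

$$
\pi=\lambda_1^*\bar Y_1=\lambda_2^*\bar Y_2,\qquad\Gamma_{jl}=\lambda_j^*\lambda_l^*a_j^\top a_l/\pi.
$$

The matrix $\Gamma$ is positive definite, and by Remark 7 we may assume $\Gamma_{11}<\Gamma_{22}$.

By (14), the points $(y_j(x_k)/(T\bar Y_j))_{j=1,2}$ are bounded on each window. By (11) with $V=\mathbb R^n$, they form an Euler scheme, with total error $o(1)$ on each window, for

$$
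\dot U=\Gamma\begin{pmatrix}1-[U_1]_+[U_2]_+^2\\1-[U_1]_+^2[U_2]_+\end{pmatrix},\qquad U(0)=(1+\eta)\mathbf 1.
$$

The vector field is locally Lipschitz, so the scheme converges to the solution. Each stage ends at $\mathbf 1+o(1)$, and the solution cannot reach the equilibrium $\mathbf 1$ in finite time. Hence $t_K\to\infty$, and (13) gives

$$
\tfrac12[U_1]_+^2[U_2]_+^2-U_1-U_2\ge-\tfrac32\qquad\text{for all }t\ge0.
$$

On the positive branch of $U_1U_2=1$ this inequality holds only at $\mathbf 1$. So $U$ stays positive with $U_1U_2>1$. The equation is a gradient flow, in a constant metric, of the function on the left. That function is bounded below along $U$, so its gradient tends to zero along a sequence of times. At these times $U\to\mathbf 1$.

Whenever $U_1=U_2=r>1$, we have $\dot U_1-\dot U_2=(\Gamma_{11}-\Gamma_{22})(1-r^3)>0$. Thus $U_1\ge U_2$ for all $t$. The linear function $\chi(U)=(1,-1)\Gamma^{-1}U$ therefore satisfies

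$$
\frac{d}{dt}\chi(U)=U_1U_2(U_1-U_2)\ge0.
$$

Since $\chi(\mathbf 1)=(\Gamma_{22}-\Gamma_{11})/\det\Gamma>0$, it follows that $\chi(U(t))\ge(1+\eta)\chi(\mathbf 1)>\chi(\mathbf 1)$. This prevents $U$ from approaching $\mathbf 1$, a contradiction. ∎

At a face saddle the stationary points move only by $O(1/\mu)$. A tighter tolerance is needed, but the growth factor need not be close to one.

**Theorem 12.** *Let $x^*$ be a nondegenerate, unbalanced face saddle. If $\mu_\nu\varepsilon_\nu\to0$ and the factors $\omega_\nu$ have a limit point greater than one, then no bounded run converges to $x^*$.*

PROOF. Assume the common setting, now with $h_k=\alpha_k$. Let $w\in S$ be a unit eigenvector as in Definition 6, with eigenvalue $-\sigma$. Put $\bar\xi=\bar d-A^{-1}\Pi_SW\bar d$, with the inverse taken on $S$. Then

$$
\Pi_SW\bar\xi=0,\qquad w^\top\bar\xi=w^\top W\bar d/\sigma\ne0.
$$

At an outer iterate, Lemma 4(b) gives $F=(o(1/\mu),\lambda/\mu,0)$. Linearizing $F$ yields the classical expansion of the penalty path (cf. [7]), namely $\mu_\nu(x^\nu-x^*)\to\bar\xi$. So the numbers $\varphi_k=w^\top(\mu(x_k-x^*)-\bar\xi)$ satisfy

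$$
\varphi_0\to(\omega-1)w^\top\bar\xi\ne0,\qquad\varphi_K\to0. \tag{17}
$$

*Step 1: the length of the path.* Let $\Delta_k=\mathcal L_\mu(x_k)-\mathcal L_\mu(x_K)\ge0$. At points of $\mathcal M$ with $y\ge0$,

$$
\mathcal L_\mu(x)=\Lambda(x)+\frac{\|\lambda(x)-\lambda^*\|^2-\|\lambda^*\|^2}{2\mu},\qquad\Lambda(x)=\ell(x^*)+O(\|x-x^*\|^2).
$$

Hence $\Delta_0\le C/\mu$. Moreover, for $k\ge1$,

$$
\Delta_k\le C_1\big(\|e_k\|^2/\mu+\|x_k-x^*\|^2+\mu^{-2}\big).
$$

For regular $k$ this follows from Lemma 4. For irregular $k$ it follows from $\Delta_k\le\Delta_0$.

Let $k_1\le K$ be the first index $k\ge1$ with $\Delta_k\le2C_1(\|x_k-x^*\|^2+\mu^{-2})$. Put $d_k=\|x_k-x_{k-1}\|$. For $1\le k<k_1$ we have $\|e_k\|\ge c\sqrt{\mu\Delta_k}$, so (3) and (4) give

$$
\Delta_{k-1}-\Delta_k\ge c\sqrt{\mu\Delta_k}\,d_k.
$$

For every $k\ge1$, (3) also gives $\Delta_{k-1}-\Delta_k\ge c\mu d_k^2$, and hence

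$$
\Delta_{k-1}-\Delta_k\ge c\sqrt{\mu(\Delta_{k-1}-\Delta_k)}\,d_k.
$$

Adding the two bounds yields $\Delta_{k-1}-\Delta_k\ge c\sqrt{\mu\Delta_{k-1}}\,d_k$. As in the usual Łojasiewicz argument [2],

$$
d_k\le C\mu^{-1/2}\big(\sqrt{\Delta_{k-1}}-\sqrt{\Delta_k}\big)\qquad(1\le k<k_1).
$$

Also $d_{k_1}\le C\sqrt{\Delta_0/\mu}$. The path up to $k_1$ thus has length at most $C/\mu$, and consequently $\Delta_{k_1}\le C/\mu^2$. Applying (3) and the Cauchy–Schwarz inequality to the remaining steps,

$$
\sum_{l<k}\alpha_l\|v_l\|\le C(1+\sqrt{t_k})/\mu\qquad(k\le K). \tag{18}
$$

In particular, $|\varphi_k|\le R(1+\sqrt{t_k})$ for some $R$. Fix $\tau$ from Lemma 10 with $a=(\omega-1)|w^\top\bar\xi|/2$. On the window, $x_k-x^*=O(1/\mu)$.

*Step 2: the unstable component.* Suppose $k<K'$ and $k+1$ is regular. With $\zeta_{k+1}=\nabla g(x_{k+1})\beta$,

$$
-v_k=\nabla\Lambda(x_{k+1})+\nabla y(x_k)(\lambda(x_k)-\lambda^*)+\nabla g(x_{k+1})(\beta-\beta^*)+O(\|v_k\|/\mu).
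$$

Both $w^\top\nabla y(x_k)$ and $w^\top\nabla g(x_{k+1})$ are $O(1/\mu)$. By (10) and Lemma 4(b),

$$
\mu w^\top v_k=-w^\top W\mu(x_{k+1}-x^*)+O(\|v_k\|)+o(1).
$$

Since $\mu y(x_{k+1})=\lambda(x_{k+1})$ and $g(x_{k+1})=0$, the vector $\mu(x_{k+1}-x^*)-\bar\xi$ lies within $O(\|v_k\|)+o(1)$ of $S$. Using $w^\top W\bar\xi=0$ and $|\varphi_{k+1}-\varphi_k|\le\bar\alpha\|v_k\|$, we obtain

$$
\mu w^\top v_k=\sigma\varphi_k+O(\|v_k\|)+o(1).
$$

As $\varphi_{k+1}-\varphi_k=\alpha_k\mu w^\top v_k$, (18) shows that these steps contribute $o(1)$ to the error sum in Lemma 10.

If $k+1$ is irregular, then $\|v_k\|\ge c$, and (11) gives $w^\top v_k=o(1)\|v_k\|$. Therefore

$$
|\varphi_{k+1}-(1+\sigma\alpha_k)\varphi_k|\le(o(1)\mu+C)\,\alpha_k\|v_k\|.
$$

By (18), these terms also sum to $o(1)$. Lemma 10 now gives $|\varphi_K|\ge a/2$, which contradicts (17). ∎

The main result combines these two theorems with Lemma 8.

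**Theorem 13.** *Let $X$ be semialgebraic, and fix $\bar\alpha$ and $\gamma$. Consider the family (2), either with $B=0$ and almost every $(p,b)$, or with almost every $(B,p,b)$. For every compact set $\mathcal K\subseteq X$ on which MFCQ holds, there is $\omega_0\in(1,\infty]$ with the following property.*

*Take any bounded run of Algorithm 1, from any starting point, whose limit points lie in $\mathcal K$ and whose factors $\omega_\nu$ have a limit point in $(1,\omega_0)$. Then:*

*(i) The whole sequence $\{x^\nu\}$ converges to a feasible, strongly stationary point $x^*$ that is not a corner, and $\|x^\nu-x^*\|=O(\varepsilon_\nu+1/\mu_\nu)$.*

*(ii) In the case of almost every $(B,p,b)$, if also $\mu_\nu\varepsilon_\nu\to0$, then $x^*$ is a strict local minimizer of (1) or no obstacle is active at $x^*$.*

PROOF. Take parameters for which Lemma 8 holds.

We first show that $\mathcal K$ contains finitely many Clarke stationary points. Suppose that distinct ones converge to $\bar x\in\mathcal K$. Their active boundaries are eventually contained in $I_a(\bar x)$, and MFCQ bounds their multipliers. So $\bar x$ is Clarke stationary, hence nondegenerate, and the multipliers converge to its unique multipliers. By (N1) and (N3), the points eventually satisfy $g=0$ and $y=0$. They therefore give zeros of $F$, contradicting its local injectivity.

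Let $\omega_0$ be the least of the thresholds of Theorem 11 over the stationary corners in $\mathcal K$, and let $\omega_0=\infty$ if there are none.

By Lemma 2, the limit points of the run belong to this finite set of stationary points. Lemma 4(b) then gives $P(x^\nu)\le C\mu_\nu^{-1-\theta}$ with $\theta=1/(2\max_im_i-1)$. We have

$$
\mathcal L_{\mu_\nu}(x^\nu)=\mathcal L_{\mu_{\nu-1}}(x^{\nu-1})+(\mu_\nu-\mu_{\nu-1})P(x^{\nu-1})-D_\nu .
$$

Since the factors $\omega_\nu$ are bounded, the middle terms are summable by comparison with $\int^\infty\mu^{-1-\theta}d\mu$. The left side is bounded below, so $\sum_\nu D_\nu<\infty$.

Lemma 9, applied to convergent subsequences, now shows that $\|x^\nu-x^{\nu-1}\|\to0$. The set of limit points is therefore connected. Being finite, it is a single point $x^*$.

By Theorem 11, $x^*$ is not a corner. Clarke and strong stationarity then coincide, and Lemma 4(b) with $M=1$ gives the rate. This proves (i).

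Under the assumptions of (ii), Theorem 12 shows that $x^*$ is not a face saddle. If an obstacle is active, $A$ is thus positive definite on $S$, and Lemma 5 applies. ∎

**Remark 14.** The threshold $\omega_0$ need not be known. Suppose $\omega_\nu$ takes each of the values $1+1/j$, $j=1,2,\dots$, infinitely often. Then, for the generic data of Theorem 13, the conclusions hold for every bounded run that satisfies MFCQ at its limit points: take $\mathcal K$ to be the set of these points. Note also that (N2) with $M=1$ implies condition (16) of [8].

## 4 Application: convex obstacles

This section gives a class of problems for which no assumption on the limit points is needed. It then shows that neither genericity nor a restriction on the inner solver can be omitted.

### 4.1 Separated obstacles

Let $X$ be compact and semialgebraic, and let the $h^0_{ij}$ be concave. Call $(B,p,b)$ *admissible* if:

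- $\ell$ is convex;
- the obstacles are nonempty and have pairwise disjoint closures contained in $\operatorname{int}X$;
- $\log\psi_i$ has a negative definite Hessian on $O_i$ for each $i$.

The last condition holds for bounded polyhedra described by affine functions and for ellipsoids described by a concave quadratic.

**Corollary 15.** *For almost every admissible $(B,p,b)$ there is $\omega_0>1$ with the following property. Every run with $\mu_\nu\varepsilon_\nu\to0$ whose factors have a limit point in $(1,\omega_0)$ converges to a strict local minimizer of (1). If $n=2$, or if all $m_i=1$, one can take $\omega_0=\infty$.*

PROOF. At a feasible point at most one obstacle is active, and in that case the point lies in $\operatorname{int}X$. By concavity, all its active boundary functions have positive derivative in the direction of a point of that obstacle. So MFCQ holds on the feasible set, which we take as $\mathcal K$.

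If $n=2$, a nondegenerate corner has exactly two active boundaries. If all $m_i=1$, there are no corners. In both cases $\omega_0=\infty$ is allowed.

A limit with no active obstacle minimizes the convex function $\ell$ over $X$. It is a strict minimizer because there are finitely many stationary points. By Theorem 13, it remains to exclude infeasible limit points.

Dividing the stopping test by $\mu_\nu$ shows that an infeasible limit point is the unique critical point $z_i$ of $\psi_i$ in some $O_i$. There $\nabla^2P=\psi_i^2\nabla^2\log\psi_i$ is negative definite. Since $z_i$ depends only on $b$, we have $\nabla\ell(z_i)\ne0$ for almost all parameters.

The nonnegative numbers

$$
r_\nu=P(x^\nu)+\big(\ell(x^\nu)-\min_X\ell\big)/\mu_\nu
$$

satisfy $r_{\nu-1}-r_\nu\ge D_\nu/\mu_\nu$. Hence $D_\nu/\mu_\nu\to0$. On a small annulus $\rho\le\|x-z_i\|\le3\rho$ we have $\|\nabla\mathcal L_\mu\|\ge c_\rho\mu$ for large $\mu$. The argument of Lemma 9, applied to $\mathcal L_\mu/\mu$, shows that a late stage starting within $\rho$ of $z_i$ stays within $2\rho$. By the stopping test, it ends within $\rho$. Thus $x^\nu\to z_i$.

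Near $z_i$ and for large $\mu$, the function $\mathcal L_\mu$ is $c\mu$-strongly concave and has a $C\mu$-Lipschitz gradient. With $d=x^{\nu-1}-x^\nu$,

$$
0\le D_\nu\le\varepsilon_\nu\|d\|-c\mu_\nu\|d\|^2 .
$$

So $\mu_\nu\|d\|\to0$, and therefore $\nabla\mathcal L_{\mu_\nu}(x^{\nu-1})\to0$. On the other hand,

$$
\nabla\mathcal L_{\mu_\nu}(x^{\nu-1})=\omega_\nu\nabla\mathcal L_{\mu_{\nu-1}}(x^{\nu-1})-(\omega_\nu-1)\nabla\ell(x^{\nu-1}).
$$

Along a subsequence with $\omega_\nu\to\omega>1$, this tends to $-(\omega-1)\nabla\ell(z_i)\ne0$, a contradiction. ∎

### 4.2 Role of the assumptions

**Example 16.** Let $X=\mathbb R^2$, $h_{11}(x)=x_1$, $h_{12}(x)=x_2$ and $\ell(x)=\frac12\|x-\hat x\|^2$ with $\hat x>0$. Subscripts here denote components. The origin is a nondegenerate corner with $\lambda^*=\hat x$. It is not strongly stationary, and the cost decreases along both faces.

If $\hat x_1=\hat x_2$, the corner is balanced. A run started on the diagonal stays there, and the stopping test forces it to converge to the origin. Some exceptional set of data is therefore unavoidable.

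For every $\hat x>0$, the implicit function theorem applied to $x=\mu^{-1/3}Y(\hat x-x)$ gives exact stationary points of $\mathcal L_\mu$ that tend to the origin. An inner solver that returns them satisfies the stopping test. For constant $\omega$ it even decreases $\mathcal L_\mu$ in late stages, because $E((1+\eta)\bar Y)>E(\bar Y)$. The construction persists under small changes of $(B,p,b)$. Thus genericity does not improve [8, Theorem 14] for arbitrary descent solvers.

The alternative in Theorem 13(ii) is also necessary. A run started at a critical point of $\ell$ outside the closed obstacles never moves.

## 5 Conclusion

With short projected gradient steps, the warm start of the quadratic penalty method pushes the iterates away from unbalanced corners and face saddles. For generic $C^2$ problems over a semialgebraic convex set, this yields convergence to a strongly stationary point from every starting point, given boundedness, MFCQ at the limit points and suitable growth factors. With a generic quadratic term and tolerances $o(1/\mu)$, a limit that touches an obstacle is a strict local minimizer.

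Two questions remain open. One is whether the restriction $\omega<\omega_0$ can be dropped at all generic corners. The other is whether the results extend to quasi-Newton inner solvers, such as the one used in the simulations of [8].
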